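# Exclusion Zones of Instant Runoff Voting on Grids and Thin Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

An exclusion zone is a set of positions that contains the winner of an election whenever it contains a candidate. Tomlinson, Ugander, and Kleinberg proved that instant runoff voting (IRV) has no nontrivial exclusion zone for uniform $L_1$ or $L_2$ voters in any hyperrectangle of dimension at least two. We establish two limits on this result.

First, it fails at finite resolution. When indifferent voters split their votes, the $m\times n$ grid graph with $m\le n$ has a nontrivial IRV exclusion zone if and only if $n\ge\lfloor (m-1)^2/4\rfloor+4$, with exactly two exceptions, $4\times4$ and $3\times5$. For large $m$ we list all the zones. In every dimension, for grids with sufficiently long sides, the threshold is that each side be about a quarter of the square of the preceding one.

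Second, the chains of elections that prove the continuous result have optimal order of length. With uniform $L_p$ voters in a $w\times1$ rectangle, $1\le p<\infty$, every such chain needs $\Omega(w^p)$ elections, however many candidates run. This matches the known constructions for $p=1$ and $p=2$.

## 1 Introduction

Spatial models of voting usually allow a continuum of positions, and one hopes that their conclusions persist when positions are discrete. For instant runoff voting (IRV) in one dimension, this hope is borne out. With uniform voters on $[0,1]$, the interval $[1/6,5/6]$ is an *exclusion zone*: if it contains a candidate, it contains the winner [7]. Up to rounding, the same is true on a path graph [8].

Tomlinson, Ugander, and Kleinberg [8] showed that a second dimension removes this protection. With uniform $L_1$ or $L_2$ voters in any hyperrectangle of dimension at least two, the only exclusion zone is the whole space. Their proof builds a *Condorcet chain*, a sequence of elections that hands victory from the center to a corner. In a thin rectangle the chain takes many small steps. This raises two questions about how far the theorem can be improved. Does it hold on a grid, where steps cannot be arbitrarily small? Could better elections, perhaps with many more candidates, shorten the chain?

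We answer the first question for every two-dimensional grid, in the graph voting model of [8]. For $m\le n$, the $m\times n$ grid has a nontrivial exclusion zone exactly when
$$n\ \ge\ \left\lfloor (m-1)^2/4\right\rfloor+4,$$
except that the $4\times4$ grid has one and the $3\times5$ grid does not. For example, the $101\times2503$ grid has no nontrivial zone, while the $101\times2504$ grid has one. For large $m$ we also determine all the zones. They are obtained by cutting triangles off the four corners, and they exclude fewer than $2m$ nodes however long the grid is.

The phenomenon occurs in every dimension. Take a grid with sides $n_1\le\dots\le n_d$ and $n_1$ large in terms of $\epsilon>0$. It has a nontrivial zone if $n_{i+1}\ge(1/4+\epsilon)n_i^2$ for every $i$. It has none if even one consecutive pair of sides is below the two-dimensional threshold. Exclusion zones in such grids therefore require side lengths that grow doubly exponentially.

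For the second question, we show that the one-dimensional zone nearly survives in a $w\times1$ rectangle. With uniform $L_p$ voters and $1\le p<\infty$, take a central band slightly wider than two thirds of the rectangle. If it contains a candidate, the winner is within $O(w^{1-p})$ of it, regardless of the number of candidates. Condorcet chains consequently need $\Omega(w^p)$ elections, so the $O(w)$ and $O(w^2)$ constructions of [8] are optimal up to constants.

## 2 Related work

Exclusion zones were introduced in [7] and developed in [8], which is the closest work to ours. That paper finds the minimal zones of paths, bistars, and perfect binary trees, but does not treat grids. We use its structural results and its method of examining the last surviving candidate in a set. The elections in our Lemmas 2 and 3 adapt its $L_1$ rectangle constructions. The exact threshold requires repositioning those candidates and proving that no other election does better.

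Birmpas et al. [2] compute exclusion zones of planar graphs in polynomial time. They assign whole votes and break ties by fixed identifiers, and they point out that this convention yields different zones from that of [8].

Aspect ratio thresholds also arise in the one-round Voronoi game, for Euclidean distance [4] and Manhattan distance [3], and that game has been studied on grids [5]. It compares the total areas won by two players, whereas IRV depends on which single cell is smallest.

Finally, work on the metric distortion of IRV [1, 6] bounds how far support can travel during successive eliminations. Our chain bound has a similar purpose, but needs an additive error independent of the number of candidates.

## 3 Voting preliminaries

We follow the model of [8]. In a graph election, every node is a voter and some nodes are candidates. Each voter divides one vote equally among its nearest candidates, and $v(c)$ denotes the total received by $c$. IRV removes a candidate with the fewest votes and recounts, until one remains. In a rectangle, voters are uniform, candidate sets are finite, and votes are measured by area.

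**Definition 1.** A nonempty set $S$ of positions is an *exclusion zone*, or *zone*, if every election with a candidate in $S$ has its winner in $S$, under every way of breaking elimination ties. It is *nontrivial* if it omits some position.

We say that $u$ *finishes last* against $X$ if $v(u)\le v(c)$ for all $c\in X$ when the candidates are $\{u\}\cup X$.

A *grid* is a Cartesian product of paths, so its distance $\operatorname{dist}$ is the $L_1$ distance. The $m\times n$ grid has nodes $(x,y)$ with $0\le x<n$ and $0\le y<m$. A node has *type* $(a,b)$, where $a=\min(x,n-1-x)$ and $b=\min(y,m-1-y)$, and *depth* $a+b$. We write $t_+=\max(t,0)$ and
$$\tau(n)=\left\lceil\frac{n-3}{6}\right\rceil,\qquad q=q(m)=\left\lfloor\frac{(m-1)^2}{4}\right\rfloor=(m-2)+(m-4)+\cdots,$$
where the sum runs over its positive terms.

We count votes by rows. If two candidates divide a row at $x=t$, where $2t$ is an integer and a node at $t$ is shared, the left one receives $t+1/2$ votes.

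## 4 Exclusion zones of grids and their properties

We first collect some consequences of [8]. A *slice* of a grid is the subgrid obtained by fixing some coordinates.

**Proposition 1.** *In any grid:*

*(a) A nonempty set $S$ is a zone if and only if no $u\in S$ finishes last against a nonempty set disjoint from $S$.*

*(b) Every zone is invariant under the symmetries of the grid, and is closed under moving a coordinate nearer to its midpoint. In particular, a zone containing a corner is trivial.*

*(c) If a zone meets a slice, the intersection is a zone of that slice.*

*(d) If a zone meets an axis-parallel line of $n$ nodes, it contains positions $\tau(n),\dots,n-1-\tau(n)$ of that line.*

*Proof.* (a) A candidate who finishes last can be eliminated first. Conversely, if an election meeting $S$ is won outside $S$, consider the round that eliminates the last candidate in $S$.

(c) When all candidates lie in a slice, each voter votes like its projection onto the slice.

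(b) Zones are nested [8, Proposition 1], and the image of a zone under a symmetry is a zone of the same size. On an axis-parallel line, the more central of two candidates wins their contest.

(d) These positions form the minimal zone of the path [8, Section 6.2], so this follows from (c). ∎

Next we show that corners are the weakest positions in pairwise contests.

**Lemma 1.** *In any $m\times n$ grid, let $c$ be a corner and $u\ne c$. At least as many nodes strictly prefer $u$ to $c$ as strictly prefer $c$ to $u$. The inequality is strict unless $u$ is a corner.*

*Proof.* After reflecting and transposing, $c=(0,0)$ and $u=(a,b)$ with $a\ge b$. We sum the signs of
$$\operatorname{dist}((x,y),c)-\operatorname{dist}((x,y),u)=2\min(x,a)+2\min(y,b)-a-b.\tag{1}$$
The box $[0,a]\times[0,b]$ contributes $0$ by symmetry. The nodes with $x\le a$ in each row above it contribute $b$. For $x>a$ the sign is nonnegative, and it is positive at $(a+1,b)$. The sum thus vanishes only if $u$ is in the last column and in the first or last row. ∎

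With enough rows, every zone reaches the end of the grid.

**Lemma 2.** *If $m\ge9$ and $n$ is arbitrary, every zone of the $m\times n$ grid meets column $0$.*

*Proof.* Let $x$ be the first column meeting the zone and let $y_0=\lfloor(m-1)/2\rfloor$. The zone contains $u=(x,y_0)$. If $x\ge1$, run $u$ against $(x-1,y_0\pm2)$. Then $u$ gets votes from only three rows, while each opponent gets at least three entire rows. This contradicts Proposition 1(a). ∎

## 5 IRV exclusion zones in two dimensions

The threshold comes from a three-candidate election. Place $u$ beside the top left corner, $\ell$ at the bottom left corner, and $r$ at the top right corner. Being one step more central gives $u$ an extra half row over $\ell$, or about $n/2$ votes. But $r$ takes about $m^2/8$ more votes from $u$'s rows than from $\ell$'s. These effects balance at $n\approx m^2/4$.

**Lemma 3.** *If $m\le n\le q+3$ and $(m,n)\ne(4,4)$, the $m\times n$ grid has no nontrivial zone.*

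*Proof.* A zone $S$ contains the nodes of type $(\tau(n),\tau(m))$. Let $k$ be the least depth of a type $(a,b)$ in $S$ with $b\le\tau(m)$. Then $k\le\tau(n)+\tau(m)\le(n+2)/3$. Suppose for a contradiction that $k\ge1$. This forces $n\ge4$ and $m\ge3$.

We may take $a\ge1$. Indeed, between $(0,b)$ and $(1,b-1)$, the former is strictly preferred by $m-b$ nodes and the latter by $(n-1)b\ge m-b$ nodes. Among the eligible types with $a\ge1$ and $a+b=k$, choose $b$ as large as possible.

If $m=4$, then $n=5$. Here the candidates $(1,1),(1,3),(3,0)$ get $6.5,6.5,7$ votes, so $S$ contains type $(1,0)$ and $(a,b)=(1,0)$. In every case we now have $2b<m-2$ and $2k<n$.

Consider the candidates
$$u=(a,m-1-b),\qquad \ell=(a-1,b),\qquad r=(n-k,m-1).$$
Only $u$ lies in $S$. We show that it finishes last.

Put $j=m-2-2y$, and call row $y$ *high*, *middle*, or *low* as $j$ is negative, zero, or positive. There are $\lceil m/2\rceil$ high rows and one fewer low rows. In columns $x\ge a$, high rows prefer $u$ to $\ell$, low rows prefer $\ell$, and a middle row is indifferent. In each of the other $a$ columns, one vote moves from $u$ to $\ell$ relative to this pattern.

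Let $e=(y-(m-1-b))_+$ and $e'=(b-y)_+$. For $z=(x,y)$ with $a\le x\le n-k$,
$$\operatorname{dist}(z,u)-\operatorname{dist}(z,r)=2x-n+2e,\qquad \operatorname{dist}(z,\ell)-\operatorname{dist}(z,r)=2x-n-j+2e'.$$
Both differences are nondecreasing in $x$ and constant for $x\ge n-k$. Since $2k<n$, candidate $r$ gets nothing in columns $x\le a$. The number $L(y)$ of votes in row $y$ that do not go to $r$ satisfies
$$L(y)=\frac{n+1}{2}-e\quad\text{(high rows)},\qquad L(y)\ge\frac{n+1+j}{2}-e'\quad\text{(low rows)}.\tag{2}$$
The second bound is an equality if $k=1$ or $2k+j<n$. Both $e$ and $e'$ sum to $b(b+1)/2$, and $j$ sums to $q$ over the low rows. Hence
$$v(u)-v(\ell)\le\frac{n+1-q}{2}-2a\le\frac{n-q-3}{2}\le0.$$

It remains to compare $u$ with $r$. Let $\gamma=a+b(b+1)$. The high rows and the $a$ moved votes contribute $\gamma-\lceil m/2\rceil$ to $v(r)-v(u)$. A middle row contributes at least $(n-4)/4\ge0$, and low rows contribute nonnegative amounts.

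If $k\ge2$ and $2k+2\ge n$, then $k\le\tau(n)+\tau(m)$ forces $(n,a,b)$ to be $(5,1,1)$, $(6,1,1)$, or $(10,2,2)$. In each case $\gamma\ge\lceil m/2\rceil$. Otherwise (2) is exact in the low row with $j\in\{1,2\}$, which gives $r$ at least $(n-1-j)/2$ votes. There are two cases.

1. If $m$ is even, then $v(r)-v(u)\ge(3n-2m-6)/4$. This is nonnegative, since $n\ge6$ or $(m,n)=(4,5)$.
2. If $m$ is odd, then $v(r)-v(u)\ge\gamma+(n-m-3)/2$. This is nonnegative unless $\gamma=1$ and $n=m\ge5$, when it equals $-1/2$. In that event $k=1$, and the row with $j=3$ supplies another $(n-4)/2\ge1/2$ votes.

So $u$ finishes last, contradicting Proposition 1(a). Thus $k=0$ and $S$ is trivial. ∎

The converse must rule out every other election. Its proof, and the full versions of the proofs sketched below, are in Appendix A.

**Lemma 4.** *(a) The non-corner nodes form a zone if $n\ge q+4$ and $m\notin\{1,3\}$, and also if $m=n=4$.*

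*(b) The nodes outside the two end columns form a zone if $m=3$ and $n\ge6$.*

Together, the two lemmas give our main result.

**Theorem 1.** *Let $1\le m\le n$. The $m\times n$ grid has a nontrivial IRV exclusion zone if and only if $n\ge\lfloor(m-1)^2/4\rfloor+4$, except that the $4\times4$ grid has one and the $3\times5$ grid has none.*

*Proof.* For $m=1$, the minimal zone of the path is nontrivial exactly when $\tau(n)\ge1$, that is, when $n\ge4$. Lemmas 3 and 4 cover every other grid except $3\times5$. There, every zone contains $(1,0)$, and the candidates $(1,0),(0,1),(4,0)$ get $4.5,4.5,6$ votes. The zone therefore meets an end column. Since $\tau(3)=0$, it contains a corner. ∎

As $n$ grows past the threshold, further zones appear one at a time. Let $O_k$ be the set of nodes of depth at least $k$.

**Theorem 2.** *There is an $m_0$ such that for $n\ge m\ge m_0$, the nontrivial IRV exclusion zones of the $m\times n$ grid are exactly the sets $O_k$ with $k\ge1$,*
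$$k(k+1)<m,\qquad\text{and}\qquad n\ge q+2k(k+1)-2\lfloor k^2/3\rfloor.$$

*Proof sketch.* Nodes of equal small depth force one another into a zone, so every zone is some $O_k$. The first condition says that type $(0,k)$ beats type $(k-1,0)$ at the opposite end. The second says that the best version of the three-candidate election fails. Estimates by rows eliminate all other elections. ∎

Thus a zone of such a grid omits $2k(k+1)<2m$ nodes, and the whole transition takes place in a window $n=m^2/4+O(m)$.

## 6 IRV exclusion zones in higher dimensions

In higher dimensions, the quadratic condition must hold for every consecutive pair of sides.

**Theorem 3.** *Consider a grid with sides $n_1\le\dots\le n_d$, where $d\ge2$.*

*(a) If $n_1\ge9$ and $n_{i+1}\le q(n_i)+3$ for some $i$, there is no nontrivial zone.*

*(b) For every $\epsilon>0$ there is an $m_0$, independent of $d$, with the following property. If $n_1\ge m_0$ and $n_{i+1}\ge(1/4+\epsilon)n_i^2$ for all $i$, the non-corner nodes form a zone.*

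*Proof of (a).* Start at any node of a zone. For each $j\notin\{i,i+1\}$, apply Lemma 2 in a slice with free coordinates $j$ and $i$ to make coordinate $j$ zero. The zone then meets the slice through the origin with free coordinates $i$ and $i+1$. By Theorem 1 it contains this slice, and hence a corner. ∎

*Proof sketch of (b).* We add one dimension at a time and show that a non-corner candidate keeps a quantitative lead over some corner. A large lead survives whatever happens at the far end of the new dimension. A small lead arises only in one kind of pairwise contest, where the effect of the far end can be bounded with the sharp constant $1/8$. ∎

Since $q(m)+4\ge m^2/5$, part (a) shows that a grid with $n_1\ge9$ and a nontrivial zone has $n_d\ge5(n_1/5)^{2^{d-1}}$.

## 7 The length of Condorcet chains

We now return to the continuum. Let $R=[-w/2,w/2]\times[0,1]$ have uniform $L_p$ voters, with $1\le p<\infty$, and write $(x_c,y_c)$ for the position of candidate $c$.

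A Condorcet winner at least ties every other position, and a Condorcet loser at most ties every other position. A *Condorcet chain* [8, Lemma 1] is a sequence of elections in which the first includes a Condorcet winner, each later one includes a possible winner of its predecessor, and the last can be won by a Condorcet loser.

Fix $0<\eta<1/6$, put $D=2(2/\eta)^{p-1}$, and assume $w>2/\eta$. We first bound the effect of one elimination.

**Lemma 5.** *Let $\rho\ge(1/3+\eta)w$. If $|x_u|\le\rho$ and $u$ finishes last against a nonempty set $X$, then some $c\in X$ has $|x_c|^p<\rho^p+D$.*

*Proof.* Suppose not. Then every opponent has $|x_c|\ge\rho+\Delta$, where $\Delta=D/(pw^{p-1})$. Since $D>1$, all voters on the center line $x=0$ strictly prefer $u$. If there is one opponent, say on the right, convexity of $|\cdot|^p$ shows that all voters with $x\le0$ strictly prefer $u$. By continuity, $u$ has a strict majority.

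With two or more opponents, it suffices to show $v(u)>w/3$. Assume $x_u\le0$. Every voter with $x<(x_u+\rho-1)/2$ prefers $u$ to all opponents on the right.

If $x_u+\rho>1$, every voter with $x>(x_u-\rho+1)/2$ prefers $u$ to all opponents on the left. Then $v(u)\ge\rho-1>w/3$.

If $x_u+\rho\le1$, consider a voter with $x=x_u+t$ and $t\ge\eta w/2$. It prefers $u$ to all opponents on the left, because
$$(t+\Delta)^p\ge t^p+p\Delta t^{p-1}>t^p+1.$$
Then $v(u)\ge\rho-1-\eta w/2>w/3$. ∎

This alone does not bound chain lengths, since one election can contain arbitrarily many eliminations. We show that their combined effect is bounded by a convergent series.

**Theorem 4.** *There is a constant $C=C(p,\eta)$ with the following property. If $\rho\ge(1/3+\eta)w$ and an IRV election in $R$ has a candidate with $|x|\le\rho$, then every possible winner has $|x|\le\rho+Cw^{1-p}$.*

*Proof.* Taking minima over the remaining candidates, define
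$$\lambda=\min_c|x_c|^p,\qquad F(y)=\min_c\big(|x_c|^p+|y-y_c|^p\big).$$
The function $F$ is $p$-Lipschitz on $[0,1]$, and $\lambda\le F\le\lambda+1$. We may assume that all candidates with $|x|\le\rho$ are eventually eliminated. Just after the last of them is removed, Lemma 5 gives $\int_0^1F\le\rho^p+D+1$.

Suppose that $u$ is later eliminated from among $k\ge7$ candidates. Let $U$ be the set of $y$ for which $u$ is the unique nearest candidate to $(0,y)$, and let $h$ be its measure. By the triangle inequality, $u$ wins all voters on the segments joining it to these points. Hence
$$\frac{hw}{6}\le\frac{h|x_u|}{2}\le v(u)\le\frac wk,$$
so $h\le6/k<1$.

The elimination changes $F$ only on $U$, and each point of $U$ is within $h$ of a point outside $U$. Thus $F$ rises by at most $2ph$ on $U$, and $\int F$ rises by at most $2ph^2\le72p/k^2$. These increases sum to at most $12p$.

Each of the at most five remaining eliminations raises $\lambda$ by at most $D$, by Lemma 5. The winner therefore has $|x|^p\le\rho^p+6D+12p+1$. The claim follows because $\rho\ge w/3$. ∎

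**Theorem 5.** *For fixed $1\le p<\infty$, every Condorcet chain in the $w\times1$ rectangle with uniform $L_p$ voters has $\Omega(w^p)$ elections as $w\to\infty$. The shortest chain has $\Theta(w)$ elections for $p=1$ and $\Theta(w^2)$ for $p=2$.*

*Proof.* Contests along a horizontal line show that a Condorcet winner has $x=0$ and a Condorcet loser has $|x|=w/2$. By Theorem 4 with $\eta=1/12$, the winner of the $i$th election has $|x|\le5w/12+iCw^{1-p}$. So at least $w^p/(12C)$ elections are needed. Chains of lengths $O(w)$ and $O(w^2)$ are constructed in [8, Appendix A.1]. ∎

## 8 Discussion

The absence of IRV exclusion zones in thin rectangles depends on very small moves. With $L_1$ voters and large aspect ratio $w$, a grid needs about $4w$ positions across its short side to reproduce the continuous theorem. In the continuum itself, a single election can breach a slightly widened one-dimensional zone by only a vanishing fraction of the rectangle's length.

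Some questions remain. We have not made the constant $m_0$ in Theorem 2 explicit. For $d\ge3$, Theorem 3 leaves open grids with small sides and grids within a factor $1+o(1)$ of the threshold. It would also be interesting to find the threshold for lattice points under Euclidean distance.

## A Additional proofs

### A.1 IRV exclusion zones in two dimensions

**Proof of Lemma 4(a).** Name the corners $A=(0,0)$, $B=(0,m-1)$, $A'=(n-1,0)$, and $B'=(n-1,m-1)$. Let $u=(a,b)$ be a non-corner node, reflected so that $2a\le n-1$, and let $X$ be a nonempty set of corners. We find a member of $X$ with fewer votes than $u$. Lemma 1 settles $|X|=1$.

Suppose $X=\{A',B'\}$, and reflect so that $2b\le m-1$. Candidate $A'$ gets votes only in the subgrid $2y\le m-1$, throughout which it is a nearest member of $X$. By Lemma 1, $u$ gets at least as many votes there, and strictly more unless $u=(0,\lfloor(m-1)/2\rfloor)$. In that case $u$ also gets the vote of $B$.

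Otherwise, reflect so that $A\in X$, and so that $2b\le m-1$ if $B\in X$. We show $v(u)>v(A)$, assuming for now that $n\ge q+4$. This implies $n\ge2m-2$ and $n\ge m+2$.

Let $H$ consist of the rows $2y\le m-1$ if $B\in X$, and of all rows otherwise. Candidate $A$ gets votes only in $H$. Let $Q$ be the part of $H$ with $x\le a$. On $Q$, no member of $X$ except possibly $B'$ is nearer than $A$. For $z=(x,y)\in Q$,
$$\operatorname{dist}(z,B')-\operatorname{dist}(z,u)=(n-1-a)+(m-1-y)-|y-b|.$$
Since $n-1-a\ge m-1$, this is positive unless $b=0$, $a=n-m$, and $y=m-1$, when it is zero. Apart from this exception, every node of $Q$ that strictly prefers $u$ to $A$ gives $u$ its whole vote. By Lemma 1, $u$ then gets at least as many votes in $Q$ as $A$.

*Case 1: $a\ge b$.* By (1), $u$ is at least as near as $A$ in all columns $x>a$. It gets a positive share of the non-corner node $(a+1,b)$, and $A$ gets none. This proves the claim outside the exception.

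In the exception, $a\ge2$ and $m\ge4$. At most $\lceil a/2\rceil\le a-1$ nodes of $Q$ that strictly prefer $u$ to $A$ are shared with $B'$, costing $u$ at most $(a-1)/2$ votes. In columns $x>a$, each of rows $0$ and $1$ gives $u$ exactly $(n-2-a)/2\ge(a-1)/2$ votes and gives $A$ none. Again $v(u)>v(A)$.

*Case 2: $a<b$.* Put $h=b-a$. Then $1\le h\le m-2$, so $m\ge4$. If $a\ge1$, we have already accounted for columns $x\le a$, and we consider only $x>a$. If $a=0$, we consider all columns and do not use $Q$.

In these columns, rows $y<h/2$ prefer $A$ to $u$ and rows $y>h/2$ prefer $u$. Pair each row $y<h/2$ with row $h-y$. Let $E$ count $u$'s votes in the unpaired rows $h<y\le b$ if $a\ge1$, or in row $b+1$ if $a=0$. We have $E>0$, since the neighbor $(a+1,b)$ or $(0,b+1)$ of $u$, respectively, is not in $X$.

Suppose $A'\in X$ or $B'\notin X$. If $y<h/2$ and $A$ gets any part of $(x,y)$, then $u$ gets all of $(x,h-y)$. Indeed, the two distances both equal $x+y$, and the second node lies in $H$. If $X$ has right corners, the second node is also strictly farther from the nearest one. So $v(u)-v(A)\ge E>0$.

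Now suppose $B'$ is the only right corner in $X$. Against $B'$, candidate $A$ wins $(n+m-1-2y)/2$ votes of row $y$, and $u$ wins $(n+m-1-h)/2$ votes of each row $y\le b$. The paired rows thus cost $u$ a total of
$$\sum_{0\le y<h/2}\frac{h-2y}{2}=\frac{q(h+2)}{2}\le\frac q2.$$
We check that $E$ exceeds this cost.

1. If $a\ge1$, then $E=a(n+m-3-a-b)/2\ge a(n-2-a)/2\ge(n-3)/2>q/2$.
2. If $a=0$ and $B\notin X$, then $E=(n+m-3-b)/2\ge(n-1)/2>q/2$.
3. If $a=0$ and $B\in X$, then $b\le m-3$, so $u$ is at least as near as $B$ in row $b+1$. Thus $E\ge(n+m-3-b)/4\ge n/4$. The cost is at most $(b+1)^2/8\le(m+1)^2/32$. This is less than $n/4$ because $n\ge(m^2-2m+16)/4$.

Finally, let $m=n=4$. If $u$ is on the boundary, use a symmetry of the square at the outset to put it in column $0$. The arguments for $a=0$ apply, as $(n-1)/2>q/2$ and $n/4>(m+1)^2/32$ still hold.

Otherwise take $u=(1,1)$, with $X$ any set of at least two corners. Against all four corners, $u$ gets three whole votes and three half votes. If $A\in X$, then $v(u)>v(A)$, since only $A$ itself strictly prefers $A$ to $u$. If $A\notin X$, then $v(u)\ge6.5>16/3$. ∎

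**Proof of Lemma 4(b).** Take $u=(a,b)$ with $1\le a\le(n-1)/2$ and $b\le1$, and opponents in the end columns. Since $n-1-a\ge3$, right opponents get nothing in columns $x\le a$.

If there are right opponents, let $f(y)$ be the distance from $y$ to the nearest row containing one. Against them alone, $u$ or a left opponent at $(x_c,y_c)$ wins
$$\big(n+f(y)+x_c-|y-y_c|\big)/2\tag{3}$$
votes of row $y$. A three-way tie reduces this by $1/6$, and can occur only if $y=1$ and $f(1)=1$. If there is no left opponent, summing (3) gives $v(u)>3n/2$ against one opponent and $v(u)>n$ against several. Either bound suffices.

Otherwise let $c=(0,y_c)$ be a left opponent minimizing $|y_c-b|$. It is a nearest left opponent on an interval $I$ of rows containing $b$ and $y_c$, and gets no votes elsewhere.

Suppose $a\ge|y_c-b|$. In columns $x\le a$, row $y\in I$ contributes at least $|y-y_c|-|y-b|$ to $v(u)-v(c)$. These terms cancel between rows $b$ and $y_c$, so their sum is at least $-1$. In columns $x>a$, candidate $u$ is at least as near as $c$, and row $b$ contributes at least $(n-2-a)/2\ge1$. If this last inequality is an equality, then $a\ge2$. In that case $u$ also gets part of $(a+1,b+1)$, while $c$ gets none. So $v(u)>v(c)$.

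The only remaining case is $u=(1,0)$, with $c=(0,2)$ the sole left opponent. Here $u$ is nearer in rows $0$ and $1$ and $c$ in row $2$, except that $(0,1)$ prefers $c$. By (3) and $f(2)\le f(1)+1$, we get $v(u)-v(c)\ge n/2-2-1/6>0$. Without right opponents the difference is $n-2>0$. ∎

**Proof of Theorem 2.** By Theorem 1 we may assume $n\ge q+4\ge m^2/4-m/2$. All implied constants are absolute, and $m$ is large.

*Counting votes.* Suppose every candidate $c$ is at horizontal distance $a_c\le2m$ from an end of the grid, and call it left or right accordingly. Put $g_c(y)=|y-y_c|-a_c$. Let $g$ and $f$ be the minima of these functions over the left and right candidates. If both ends are occupied, row $y$ gives the left candidates
$$\big(n+f(y)-g(y)\big)/2\tag{4}$$
votes. There is an error of at most $1/2$ if three or more candidates tie at the dividing node.

To the right of all left candidates, these votes go to the candidates attaining $g(y)$. Let $h_c$ count the rows where $c$ attains $g$, with ties split. Then $v(c)=h_cn/2+O(m^2)$, or $h_cn+O(m^2)$ if there is no right candidate.

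We need two exact counts. First, take only a left candidate $u$ of type $(a,b)$ and a right candidate $r$ of type $(a',b')$. Summing (4) gives
$$v(u)-v(r)=\varphi(a,b)-\varphi(a',b'),\qquad \varphi(a,b)=m(a+b)-b(b+1).\tag{5}$$
The function $\varphi$ is nondecreasing in both coordinates of a type.

Second, let $1\le k\le\sqrt m$. Take $u=(a,m-1-b)$ with $a+b=k$, take $\ell=(a',b')$ with $a'+b'=k-1$, and take one right candidate $r$ of depth less than $k$. Write $T(s)=s(s+1)/2$. As in Lemma 3, $u$ takes the high rows and $\ell$ the low rows, and
$$g_u(y)=m-1-y-k+2(y-(m-1-b))_+,\qquad g_\ell(y)=y-k+1+2(b'-y)_+.$$
In column $x$, their dividing line moves up by $(a-x)_+-(a'-x)_+$. This transfers $T(a)-T(a')$ votes in total. Pair each low row $y$ with row $m-2-y$, leaving the top row unpaired. Then (4) gives
$$\begin{aligned}2\big(v(u)-v(\ell)\big)={}&n+k+f(m-1)+\sum_{y\text{ low}}\big(f(m-2-y)-f(y)\big)\\&-2\big(2T(a)+T(b)\big)+2\big(2T(a')+T(b')\big).\end{aligned}\tag{6}$$

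Here $f(m-1)\ge1-k$, and the sum is at least $-q$ because $f$ is $1$-Lipschitz. Both bounds are attained by $r=(n-k,m-1)$. The maximum of $2T(a)+T(b)$ is $k(k+1)$. The minimum of $2T(a')+T(b')$ is the sum of the first $k-1$ terms of $1,2,2,3,4,4,5,6,6,\dots$, which is $\lfloor k^2/3\rfloor$. So the least possible value of (6) is
$$n+1-q-2k(k+1)+2\lfloor k^2/3\rfloor.\tag{7}$$

*Every nontrivial zone is on the list.* Let $S$ be a nontrivial zone and let $k\ge1$ be its least depth. Lemma 2 and Proposition 1(d) give $k\le\tau(m)$.

Suppose $(a,b)\in S$ with $a+b=k$ and $b\ge1$. Against $(a+1,b-1)$, it is strictly preferred by $(a+1)(m-b)$ nodes, and its opponent by $(n-1-a)b$ nodes. The latter is at least as large because $n\ge km$. Repeating this step shows that $S$ contains type $(k,0)$.

Now run $u=(k,m-1)$ against $r=(n-1,m-1)$ and any $\ell=(a',b')$ with $a'+b'=k$. For $x\ge k$, candidates $u$ and $\ell$ divide the rows equally, and for $x<k$ the comparison can only shift toward $\ell$. In $u$'s rows $f-g=k$, while in $\ell$'s rows $f-g=k+m-1-2\max(y,b')\ge k$. So $v(u)\le v(\ell)$. Also $v(r)=mn/2-O(m^2)>v(u)$. Since the corner $r$ is not in $S$, we have $\ell\in S$. Proposition 1(b) now gives $S=O_k$.

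Applying (5) to types $(0,k)$ and $(k-1,0)$ shows that $m-k(k+1)>0$. In the election attaining (7) we again have $v(r)>v(u)$, so (7) must be positive. These are the two stated conditions.

*Every set on the list is a zone.* Let $k$ satisfy both conditions. Suppose $u=(a,y_u)$ has type $(a,b)$, where $y_u=m-1-b$ and $a+b\ge k$, and finishes last against opponents of depth less than $k$.

If $a>2m$, then $u$ is nearer than all left opponents for $x\ge a/2+m$, and nearer than all right opponents for $x\le(n+a)/2-m$. It thus has more than a third of the votes, and more than half against a single opponent. This is impossible, so $a\le2m$.

Suppose there is no left opponent. Then $v(u)\ge mn/2-O(m^2)>mn/3$, so there is just one opponent. By (5), $u$ leads it by at least $mk-k(k+1)-m(k-1)>0$, a contradiction.

So there are left opponents, and each satisfies $h_u\le h_c+O(1)$. A left opponent has $g_c(y)\ge y-k+1$ if it is near the bottom corner, and $g_c(y)\ge m-y-k$ if it is near the top. Hence $g_u<g_c$ for $y>(y_u+k)/2$ in the first case, and for $y<(y_u+m-k)/2$ in the second. This gives $h_u\ge m/2-k-1$, so there is exactly one left opponent $\ell$. If $\ell$ were near the top, we would have $h_u\ge3m/4-k-1$. Therefore $\ell=(a',b')$ is near the bottom.

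Let $t=a+b-a'-b'\ge1$. Then $g_u\le g_\ell$ for $y\ge(m-1-t)/2$, with strict inequality above this value. So $h_u-h_\ell\ge\min(t,m)$. It follows that $t=O(1)$ and $a+b=O(\sqrt m)$.

If there is no right opponent, then $v(u)-v(\ell)\ge tn-O(m)>0$. Otherwise, repeat the count behind (6), pairing $y$ with $m-1-t-y$ and leaving $t$ rows unpaired. The triangular terms and tie errors total $O(m)$, so
$$v(u)-v(\ell)\ge tn/2-m^2/8-O(m).$$
This forces $t=1$, so $u$ and $\ell$ have depths $k$ and $k-1$.

In high and middle rows, $f(y)\ge\min(y,m-1-y)-k+1\ge m-1-y-k$. By (4) and the formula for $g_u$,
$$v(u)\ge(m+1)n/4-O(m)>mn/4.$$
There are therefore only three candidates, and (6) applies. Since (7) is positive, $v(u)>v(\ell)$, a contradiction. ∎

### A.2 IRV exclusion zones in higher dimensions

**Proof of Theorem 3(b).** Let $G_i$ be the product of the first $i$ paths and let $N_i$ be its number of nodes, with $G_0$ a single node.

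For the induction we give candidate $u$ an integer *bonus* $\beta\ge0$, which every voter subtracts from its distance to $u$. Call an election of $u$ against a nonempty set $X$ of corners *admissible* if $u$ is not a corner or $\beta\ge1$. We allow $u$ to share its position with an opponent. Put $K=100$. We claim that every admissible election on $G_i$, $i\ge1$, satisfies one of the following.

1. Some $c\in X$ has $v(u)-v(c)\ge KN_i/n_i$.
2. $X=\{c\}$ and $v(u)-v(c)\ge(1-2/n_1)N_i/n_i$. Moreover, up to reflection, the last coordinates satisfy $u_i+\beta<K$ and $c_i=n_i-1$.

For $i=d$ and $\beta=0$, the claim and Proposition 1(a) prove the theorem.

Write $n=n_i$, $N=N_{i-1}$, and $\delta=1+\operatorname{diam}G_{i-1}$. For $i\ge2$, also write $m=n_{i-1}$. The growth condition gives $\operatorname{diam}G_{i-2}\le4\sqrt m$, and hence $\delta\le2m$. By taking $m_0$ large, we can make $n$ as large and $\delta/n$ as small as we wish, uniformly in $i\ge1$.

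View $G_i$ as a collection of rows of length $n$, indexed by $y\in G_{i-1}$. Write $u=(u',a)$ with $2a\le n-1$, and put $\alpha=a+\beta$. Admissibility means that $\alpha\ge1$ or $u'$ is not a corner. A corner $c$, with projection $c'$ to $G_{i-1}$, is left or right as its last coordinate is $0$ or $n-1$.

*Case 1: $X$ is a single right corner $c$.* The lead of $u$ in row $y$ is
$$\min\{n,\ \alpha+\operatorname{dist}(y,c')-\operatorname{dist}(y,u')\}.$$
Summing over $y$ gives
$$v(u)-v(c)\ge N\Big(\min(\alpha,n/2)+\sum_{j<i}\frac{u_j(n_j-1-u_j)}{n_j}\Big).$$
The last sum is nonnegative, and is at least $1-2/n_1$ if $u'$ is not a corner. So alternative 1 holds if $\alpha\ge K$, and alternative 2 holds otherwise.

*Case 2: Case 1 does not apply, and either $\alpha\ge\delta$ or $X$ has no left corner.* In each row, $u$ is strictly preferred to all right corners when $2x<n+a-\delta$. If $\alpha\ge\delta$, it is strictly preferred to all left corners when $2x\ge a+\delta$. Thus $v(u)\ge0.4Nn$. If $|X|\ge2$, some opponent has at most $0.3Nn$ votes. A single left corner also has at most $0.3Nn$ votes, as $a\le n/2$. Alternative 1 follows.

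*Case 3: $\alpha<\delta$ and $X$ has a left corner.* This cannot occur for $i=1$, where $\alpha\ge1=\delta$, so the base case is complete.

Consider the election on $G_{i-1}$ of $u'$, with bonus $\alpha$, against the projections of the left corners in $X$. It is admissible. Let $c'$ be the opponent supplied by the induction hypothesis, and let $c$ be the corresponding left corner. Let $\sigma(y)\in[-1,1]$ be the share of voter $y$ going to $u'$ minus the share going to $c'$, and put $M=\sum_y\sigma(y)$.

Let $g(y)$ be the least distance from $y$ to a candidate in this election, with the bonus subtracted. Let $f(y)$ be its least distance to the projection of a right corner in $X$. In $G_i$, row $y$ gives $u$ and the left corners together $(n+f(y)-g(y))/2$ votes, up to an error of $1/2$. Except at the $a$ nodes with $x<a$, these are divided as in the smaller election. Hence
$$v(u)-v(c)\ge\frac{nM}{2}+\frac12\sum_y\sigma(y)\big(f(y)-g(y)\big)-(2a+1)N.\tag{8}$$
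If there is no right corner, (8) holds with the middle term omitted.

Suppose the smaller election satisfies alternative 1. Then $nM/2\ge KmN/8$. Since $|f-g|<2\delta$ and $a<\delta$, the right side of (8) is at least $(12.5m-3\delta)N\ge6.5mN\ge KN$.

Suppose it satisfies alternative 2. Then $a\le\alpha<K$. Write $y=(z,t)$ with $z\in G_{i-2}$ and $0\le t<m$. The adjusted distances to the two candidates are $t+O(\sqrt m)$ and $m-1-t+O(\sqrt m)$. Thus $g(y)=\min(t,m-1-t)+O(\sqrt m)$. Outside a band of $O(\sqrt m)$ values of $t$ around $m/2$, we have $\sigma=1$ below the middle and $\sigma=-1$ above it.

Pair $(z,t)$ with $(z,m-1-t)$ for $t<m/2$. The values of $g$ differ by $O(\sqrt m)$, and those of $f$ differ by at most $m-1-2t$. These last bounds sum over $t$ to at most $m^2/4$, and there are $N/m$ choices of $z$. The band contributes $O(\sqrt m\,N)$ in total. So the middle term of (8) is at least $-mN/8-O(\sqrt m\,N)$, and
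$$v(u)-v(c)\ge\left[\frac12\Big(\frac14+\epsilon\Big)\Big(1-\frac2{n_1}\Big)-\frac18\right]mN-O(\sqrt m\,N).$$
The implied constant is absolute, so this is at least $KN$ when $m_0$ is large in terms of $\epsilon$. Alternative 1 holds in both subcases, completing the induction. ∎
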